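# Diagonal Modifications of the Normalized Laplacian: a Short Proof of the Complete Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Take the normalized Laplacian of a weighted graph and change its main diagonal. Kurras, von Luxburg and Blanchard showed that the result is a multiple of a normalized Laplacian exactly when it comes from an $\mathbf f$-adjustment of the graph. For connected graphs they described the admissible diagonals by a spectral radius condition. We prove their theorem in full by taking row sums, averaging over neighbors, and maximizing a volume. The proof needs no auxiliary lemma, and it uses neither the Perron–Frobenius theorem nor the spectral theorem.

## 1. Introduction

Suppose that we hold the normalized Laplacian $\mathcal L(W)$ of a graph and add a diagonal matrix $X$ to it. When does the sum again belong to a graph, and to which one? Kurras et al. (2014) answer this in their Theorem 4.3, the Complete Characterization. It has an *algebraic half*, which lists all solutions of $\mathcal L(W)+X=c\,\mathcal L(A)$ in terms of a positive vector $\mathbf f$. It also has a *spectral half*, which decides from $X$ whether such an $\mathbf f$ exists, and recovers it as an eigenvector.

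The standard route to a statement like the spectral half is to quote the Perron–Frobenius theorem. This only moves the work elsewhere, because the spectral half contains that theorem's main assertion for symmetric matrices (Section 4.4). Our strategy is to read everything off one object, the $\mathbf f$-scaled graph:

(a) Its *row sums* solve the matrix equation, in both directions and for all $c>0$ at once.

(b) Its *random walk* gives the spectral radius, the simplicity of the eigenvalue, and the uniqueness of $\mathbf f$.

(c) Maximizing its *volume* gives the existence of $\mathbf f$.

Apart from basic matrix algebra, we use only that a continuous function on a nonempty compact set attains its maximum.

## 2. An Example

A single edge already shows the shape of the answer. Let $W$ join two vertices with weight $1$, and let $c=1$. If $A$ has edge weight $a$ and degrees $f_1,f_2$, then the equation reads

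$$\begin{pmatrix} z_1&-1\\-1&z_2\end{pmatrix}=\begin{pmatrix} a/f_1&-a/\sqrt{f_1f_2}\\-a/\sqrt{f_1f_2}&a/f_2\end{pmatrix},\qquad z_i:=1+X_{ii}.$$

The degrees determine everything: $a=\sqrt{f_1f_2}$ and $z_1=1/z_2=\sqrt{f_2/f_1}$. So a positive diagonal is admissible if and only if $z_1z_2=1$, and it then fixes $\mathbf f$ up to scaling. For $\mathbf f=(1,4)$ we get $a=2$, so that the first vertex needs a selfloop of weight $-1$. This is why negative selfloops are admitted below.

## 3. The Complete Characterization

This section recalls the definitions of Kurras et al. (2014) and states their theorem.

### 3.1. Notation

Inequalities and square roots of vectors are entrywise, and $\rho$ denotes the spectral radius. Let $\mathbb W_\ominus$ be the set of symmetric real $n\times n$ matrices with non-negative off-diagonal entries and positive row sums. Let $\mathbb W$ consist of those members whose diagonal is non-negative too. For $A\in\mathbb W_\ominus$ with degree matrix $D_A:=\operatorname{diag}(A\mathbf 1)$, the **normalized Laplacian** is

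$$\mathcal L(A):=I-D_A^{-1/2}AD_A^{-1/2}.$$

Fix $W\in\mathbb W$. In its graph $\mathcal G(W)$, the vertices $i$ and $j$ are neighbors if $w_{ij}>0$. Put $D:=D_W$ and

$$N:=D^{-1/2}WD^{-1/2},\qquad\text{so that}\qquad \mathcal L(W)=I-N.$$

The matrix $N$ is symmetric and non-negative, and it has the same zero pattern as $W$. Kurras et al. denote it by $\tilde W_{\mathbf 1}$.

### 3.2. Scaled and adjusted graphs

For $\mathbf f\in\mathbb R^n_{>0}$ we always write $\mathbf u:=\sqrt{\mathbf f}$, $U:=\operatorname{diag}(\mathbf u)$ and $F:=U^2$. The **$\mathbf f$-scaled graph** and its degree matrix are

$$\tilde W_{\mathbf f}:=UNU,\qquad \tilde D_{\mathbf f}:=\operatorname{diag}(\tilde W_{\mathbf f}\mathbf 1).$$

For $c>0$, the **$(\mathbf f,c)$-adjusted graph** is

$$\overline W_{\mathbf f,c}:=\tilde W_{\mathbf f}-\tilde D_{\mathbf f}+cF.$$

It has row sums $c\mathbf f$ and lies in $\mathbb W_\ominus$. Finally, put

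$$Z_{\mathbf f}:=\tilde D_{\mathbf f}F^{-1}=\operatorname{diag}\big((N\mathbf u)_i/u_i\big). \tag{1}$$

Its diagonal is positive, since no row of $N$ vanishes. It does not change when $\mathbf f$ is multiplied by a positive scalar.

### 3.3. Statement of the theorem

**Theorem 3.1 (Complete Characterization; Kurras et al., 2014).** *Let $W\in\mathbb W$ with $\mathcal L(W)\ne0$. Consider the equation*

$$\mathcal L(W)+X=c\,\mathcal L(A) \tag{2}$$

*in a real diagonal matrix $X$, a matrix $A\in\mathbb W_\ominus$ and a real number $c$.*

*(a) There is no solution with $c\le0$. For $c>0$, the solutions are exactly $A=\overline W_{\mathbf f,c}$ and $X=Z_{\mathbf f}-I$, where $\mathbf f$ ranges over $\mathbb R^n_{>0}$.*

*If $\mathcal G(W)$ is connected, then moreover:*

*(b) For every $\mathbf f\in\mathbb R^n_{>0}$, the matrix $Z_{\mathbf f}^{-1}N$ has spectral radius $1$, and $1$ is an algebraically simple eigenvalue with eigenvector $\sqrt{\mathbf f}$. In particular, $Z_{\mathbf f}$ determines $\mathbf f$ up to scaling.*

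*(c) Every $Z\in\operatorname{diag}(\mathbb R^n_{>0})$ with $\rho(Z^{-1}N)=1$ equals $Z_{\mathbf f}$ for some $\mathbf f\in\mathbb R^n_{>0}$.*

By (b) and (c), choosing $\mathbf f$ up to scaling is the same as choosing a positive diagonal matrix $Z$ with $\rho(Z^{-1}N)=1$.

## 4. Proof of the Characterization

Each of the next three subsections proves one part of the theorem.

### 4.1. Row sums solve the equation

*Proof of (a).* A diagonal $W$ would have $\mathcal L(W)=0$. Hence the left side of (2) has a negative off-diagonal entry. For $c\le0$ the right side has none, so there is no solution.

Let $c>0$. Given $X$ and $A$, put $Z:=I+X$ and $\mathbf f:=A\mathbf 1/c$. Then (2) reads $Z-N=cI-U^{-1}AU^{-1}$. Multiplying by $U$ from the left and from the right gives the equivalent equation

$$ZF-\tilde W_{\mathbf f}=cF-A. \tag{3}$$

The right side has zero row sums. So (3) forces $ZF=\tilde D_{\mathbf f}$, that is $Z=Z_{\mathbf f}$, and then $A=\overline W_{\mathbf f,c}$. Conversely, for every $\mathbf f>0$ this pair satisfies both $A\mathbf 1=c\mathbf f$ and (3). ∎

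### 4.2. Averaging gives uniqueness

*Proof of (b).* The matrix $Z_{\mathbf f}^{-1}N$ is similar to the random walk matrix of the $\mathbf f$-scaled graph,

$$P:=U^{-1}\big(Z_{\mathbf f}^{-1}N\big)U=\tilde D_{\mathbf f}^{-1}\tilde W_{\mathbf f}.$$

Each $(P\mathbf x)_i$ is an average of $\mathbf x$ over the neighbors of $i$, with positive weights. Thus $P\mathbf 1=\mathbf 1$ and $\|P\mathbf x\|_\infty\le\|\mathbf x\|_\infty$ for all $\mathbf x\in\mathbb C^n$, which gives $\rho(P)=1$.

Let a real vector $\mathbf x$ satisfy $P\mathbf x\ge\mathbf x$. If $\mathbf x$ is maximal at $i$, then it must be maximal at every neighbor of $i$. By connectedness, $\mathbf x$ is constant. Hence $P\mathbf x=\mathbf x$ has only constant solutions, and $P\mathbf x=\mathbf x+\mathbf 1$ has no solution. So the eigenvalue $1$ has a one-dimensional eigenspace and no Jordan chain of length two, which means that it is algebraically simple. The corresponding eigenvector of $Z_{\mathbf f}^{-1}N$ is $U\mathbf 1=\sqrt{\mathbf f}$. ∎

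### 4.3. Maximal volume gives existence

The total volume of the $\mathbf f$-scaled graph is $\mathbf 1^T\tilde W_{\mathbf f}\mathbf 1=\mathbf u^TN\mathbf u$. We make it as large as possible subject to $\sum_i Z_{ii}f_i=1$.

*Proof of (c).* Take any $Z\in\operatorname{diag}(\mathbb R^n_{>0})$. Let $\mathbf u$ maximize $\mathbf v^TN\mathbf v$ on the compact set $\{\mathbf v\ge0:\mathbf v^TZ\mathbf v=1\}$, and let $\mu>0$ be the maximum. By homogeneity,

$$q(\mathbf v):=\mathbf v^T(\mu Z-N)\mathbf v\ \ge\ 0=q(\mathbf u)\qquad\text{for all }\mathbf v\ge0.$$

Increasing a coordinate of $\mathbf u$ cannot decrease $q$, so

$$\tfrac12\nabla q(\mathbf u)=\mu Z\mathbf u-N\mathbf u\ \ge\ 0. \tag{4}$$

If $u_i=0$, then (4) gives $(N\mathbf u)_i\le0$, so $\mathbf u$ vanishes at every neighbor of $i$. Connectedness would then give $\mathbf u=0$, contrary to $\mathbf u^TZ\mathbf u=1$. Thus $\mathbf u>0$ is an interior minimum of $q$, and equality holds in (4).

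For $f_i:=u_i^2$, this equality and (1) say that $Z_{\mathbf f}=\mu Z$. Part (b) yields $\rho(Z^{-1}N)=\mu\,\rho(Z_{\mathbf f}^{-1}N)=\mu$. So if $\rho(Z^{-1}N)=1$, then $Z=Z_{\mathbf f}$. ∎

This completes the proof of Theorem 3.1.

### 4.4. Consequences

The first three items below are also due to Kurras et al. (2014). Here they are by-products of the proof.

(i) *The two preparatory lemmas.* Part (a) gives $c\,\mathcal L(\overline W_{\mathbf f,c})=Z_{\mathbf f}-N$, and this direction did not use $\mathcal L(W)\neq0$. The right side is independent of $c$, which is their Lemma 4.1. The case $c=1$ is their Lemma 4.2.

(ii) *One admissible diagonal in each direction.* Let $\mathcal G(W)$ be connected and let $Y$ be any positive diagonal matrix. By Section 4.3, the multiple $\rho(Y^{-1}N)\,Y$ has the form $Z_{\mathbf f}$. By (b), no other multiple of $Y$ does, and $\mathbf f$ is unique up to scaling.

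(iii) *Unconnected graphs.* Formula (1) splits over the connected components. Sections 4.2 and 4.3 apply to each of them, including single vertices. So a positive diagonal $Z$ has the form $Z_{\mathbf f}$ if and only if the block of $Z^{-1}N$ on every component has spectral radius $1$. In that case $\mathbf f$ is unique up to one factor per component.

(iv) *The symmetric Perron–Frobenius theorem.* Let $W$ be any symmetric, non-negative, irreducible matrix with $n\ge2$. Then $\rho(W)>0$, since $\operatorname{tr}W^2>0$. For $Z:=\rho(W)D^{-1}$, the matrix $Z^{-1}N=\rho(W)^{-1}D^{1/2}WD^{-1/2}$ has spectral radius $1$. By (c) and (b), $\rho(W)$ is a simple eigenvalue of $W$ with the positive eigenvector $D^{-1/2}\sqrt{\mathbf f}$. Every proof of Theorem 3.1 must therefore establish this classical fact or import it.

## 5. Further Related Work

The theorem and the constructions of Section 3 belong to Kurras et al. (2014). They precede the theorem by the two lemmas in (i) and defer all proofs to a supplement. Kurras (2016) studies variants of the graph Laplacian at greater length. We know of no independent proof. We could not consult the proofs in the supplement or the dissertation, so the comparison in Section 6 concerns the ingredients required and is not a line count against those texts.

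The individual devices used above are classical. Conjugating by a positive solution is the ground state transform, or Doob transform. Haeseler & Keller (2010) and Keller et al. (2017, Section 4.2) treat it on graphs, and (3) is a finite matrix form of it. Gantmacher (1959, Chapter XIII) passes in the same way from a matrix with a positive eigenvector to a stochastic matrix. Section 4.2 uses the usual maximum principle for random walks (see Doyle & Snell, 1984). The spreading of zeros in Section 4.3 is the qualitative form of the local Harnack inequality (Keller et al., 2017, Lemma 4.5).

The closest relative of Section 4.3 is the Rayleigh quotient proof of Perron's theorem for symmetric matrices, as given by Ninio (1976). It starts from the real spectrum and the variational description of the largest eigenvalue, and then replaces an eigenvector by its absolute value. We maximize over non-negative vectors from the outset and let the random walk identify the maximum as the spectral radius, so those prerequisites drop out. MacCluer (2000) surveys other proofs of Perron's theorem.

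## 6. Discussion

In the *algebraic half*, the substitution $\mathbf f=A\mathbf 1/c$ turns (2) into an equation between matrices with zero row sums. The diagonal of such a matrix is determined by its other entries. One reversible computation thus settles both directions, and the two lemmas that originally preceded the theorem become corollaries.

In the *spectral half*, the saving comes from treating uniqueness before existence. When $\mathbf f$ is given, a positive eigenvector is already at hand, and all spectral claims reduce to facts about averages. For existence it then suffices to reach *some* multiple of $Z$, since part (b) identifies the factor. These two short arguments take the place of the Perron–Frobenius theorem and of the spectral theory behind its usual symmetric proof.

The geometric limit statements of Kurras et al. (2014, Propositions 5.1 and 5.2) are independent of the characterization and are not treated here.
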